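# Planar Cycle Coverings Beyond Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Yarkony, Ihler and Fowlkes showed that, for a planar binary Markov Random Field (MRF), a single planar graph of linear size gives the same lower bound as decomposition into all cycles. We determine exactly which minor-closed classes of graphs have such linear-size planar coverings. They are the classes that omit a toroidal graph, a projective-planar graph and a shallow vortex grid. In particular, the $K_r$-minor-free graphs have them if and only if $r\le 6$. We also compare the bound with the true minimum energy. On every planar binary MRF it closes at least half of the gap left by the tree-reweighted bound. On $K_r$-minor-free graphs it closes a fraction $\Omega(1/\log r)$, and this order is optimal.

## 1 Introduction

Dual decomposition bounds the minimum energy of a graphical model by sharing its parameters among subproblems that can be solved exactly. The subproblems may be trees (Wainwright et al., 2005), planar graphs (Globerson and Jaakkola, 2007) or outer-planar graphs (Batra et al., 2010). For binary models, a natural target is the bound that enforces consistency on every cycle.

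Yarkony, Ihler and Fowlkes (2011) reach this target for planar MRFs by placing an auxiliary node in each face. The resulting planar cycle covering (PCC) graph has linear size and is solved by one perfect matching. Their main theorem is the identity $E_{PCC}=E_{CYCLE}$. They suggest treating non-planar models by assembling triangles into a planar graph that is as small as possible. Their theorem leaves open how small this graph can be, and how close the bound is to the minimum energy.

This paper strengthens the theorem in both respects. First, we replace planarity by the weakest possible minor-closed hypothesis (Theorem 5.6). The construction is elementary. Most of the work lies in proving that, outside the classes it handles, no way of copying nodes, adding edges and splitting parameters has linear size. Second, we prove that every planar binary MRF satisfies
$$E_{PCC}\ \ge\ \tfrac12\,(E_{TRW}+E_{MAP}),$$
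where $E_{TRW}$ is the tree-reweighted bound and $E_{MAP}$ is the minimum energy. A corresponding guarantee holds whenever a minor is excluded (Theorem 6.4).

## 2 Exact Inference for Symmetric Planar MRFs

Let $G$ be a simple graph with $n$ nodes. Up to a constant, a binary pairwise energy on $G$ has the form
$$E(X,\theta)=\sum_{ij}\theta_{ij}[X_i\ne X_j]+\sum_i\theta_{0i}[X_i\ne X_0],\qquad X_0=0 .$$
Thus $E_{MAP}$ is the minimum weight of a cut, possibly empty, in the graph $G_1$ obtained by joining a new node $0$ to all of $G$. Minimum-weight cuts in planar graphs reduce to perfect matching (see Schraudolph and Kamenetsky, 2008). However, $G_1$ is usually non-planar even when $G$ is planar.

For a graph $\Gamma$, let $\mathrm{MET}(\Gamma)$ be the set of edge vectors $x$ with entries in $[0,1]$ such that
$$\sum_{e\in S\setminus F}x_e+\sum_{e\in F}(1-x_e)\ \ge\ 1 \tag{1}$$
for every cycle $S$ and every odd set $F$ of its edges. We use three facts from Barahona and Mahjoub (1986) and Barahona (1993).

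- **(F1)** It suffices to impose (1) on chordless cycles.
- **(F2)** If $\Gamma$ is planar, $\mathrm{MET}(\Gamma)$ is the convex hull of its cuts.
- **(F3)** Every point of $\mathrm{MET}(\Gamma)$ extends to a point of $\mathrm{MET}$ of the complete graph on the same nodes.

## 3 Lower Bounds from Dual Decomposition

By Lagrangian duality, an optimized decomposition minimizes $\theta\cdot x$ subject to the marginal constraints of its subproblems. The bound $E_{TRW}$ imposes $0\le x\le1$ and the inequalities (1) on the triangles $0ij$. A cycle of $G$ together with node $0$ is planar, and every chordless cycle of $G_1$ is a triangle $0ij$ or a cycle of $G$. Decomposition into all nodes, edges and cycles of $G$ therefore gives
$$E_{CYCLE}=\min\{\theta\cdot x:\ x\in \mathrm{MET}(G_1)\}.$$

There are several ways to obtain this bound on a general graph. Sontag and Jaakkola (2007) add violated inequalities as cutting planes, and Schraudolph (2010) works with collections of matching subproblems. Explicit linear programs use $O(n^3)$ constraints (Barahona, 1993), or $O(nm)$ for a connected graph with $m$ edges (Nguyen et al., 2017). Yarkony, Morshed, Ihler and Fowlkes (2011) apply planar subproblems to non-binary planar models. We know of no earlier characterization of the classes for which one linear-size planar subproblem suffices.

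Concerning accuracy, Weller (2016) describes tightness of the relaxation through forbidden signed minors. Alev and Lau (2017) round cycle relaxations on minor-free graphs using low-diameter decompositions. Combined with the decompositions of Conroy and Filtser (2025), their method loses a factor $O(\log r)$ on the weight of violated equality and disequality constraints. Section 6 allows arbitrary potentials and measures energy from $E_{TRW}$, which is a stronger requirement.

## 4 Planar Coverings of General Graphs

A *planar covering* of $G$ is a planar graph $H$ whose nodes carry labels $\pi(p)\in V(G_1)$. An edge $pq$ is a *copy* of the pair $\pi(p)\pi(q)$. Every edge of $G_1$ must have a copy, and other pairs may have copies too. The *size* of $H$ is its number of edges.

Weights $\omega$ on $H$ are *admissible* if, for all distinct $u,v$, the weights of the copies of $uv$ sum to $\theta_{uv}$. Here $\theta_{uv}=0$ for non-edges. Edges whose ends have equal labels may have any weight. The covering gives the bound
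$$E_H=\max_{\omega\ \text{admissible}}\ \min_{Y\in\{0,1\}^{V(H)}}\ \sum_{pq}\omega_{pq}[Y_p\ne Y_q],$$
in which the inner problem is one perfect matching. This definition includes the PCC graph, whose face nodes are labelled $0$. It also includes decompositions into trees, cycles or planar subgraphs of $G_1$, and planar graphs glued from triangles.

We call $H$ a *cycle covering* if $E_H=E_{CYCLE}$ for every $\theta$. For a symmetric function $x$ on pairs of labels, with $x_{uu}=0$, write $x^\pi_{pq}=x_{\pi(p)\pi(q)}$.

**Lemma 4.1.** *Every planar covering satisfies $E_H\le E_{CYCLE}$. It is a cycle covering if and only if every $x$ with $x^\pi\in\mathrm{MET}(H)$ restricts to a point of $\mathrm{MET}(G_1)$.*

*Proof.* By (F2), the inner minimum can be taken over $\xi\in\mathrm{MET}(H)$. Exchange the maximum and minimum. The supremum of $\omega\cdot\xi$ over admissible $\omega$ is finite exactly when $\xi=x^\pi$ for some $x$, and it then equals $\theta\cdot x$. Hence
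$$E_H=\min\{\theta\cdot x:\ x^\pi\in\mathrm{MET}(H)\}.$$
By (F3), a point of $\mathrm{MET}(G_1)$ extends to an $x$ satisfying (1) on all triples. These inequalities also hold on triples with repeated labels, so $x^\pi\in\mathrm{MET}(H)$. The restrictions of feasible vectors thus form a polytope containing $\mathrm{MET}(G_1)$. The two bounds agree for all $\theta$ exactly when the polytopes coincide. $\square$

In a tree decomposition, the *torso* of a bag is the subgraph induced by the bag, with its intersection with each neighboring bag made into a clique. We say that $G$ has *apex-width* at most $k$ if it has a tree decomposition in which each torso becomes planar after deleting at most $k$ nodes, called its *apices*.

**Lemma 4.2.** *A graph of apex-width at most $k$ has a cycle covering of size $O((k+1)^2n)$.*

*Proof.* Form $G^*$ from $G_1$ by adding all torso edges and joining every apex to the rest of its bag. An edge added for one bag that also lies in another bag is already a torso edge of the latter. So the non-apices of each bag still induce a planar graph, which we call its *planar part*.

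Root the decomposition, and say that each node is *owned* by the highest bag containing it. Let $H$ be the disjoint union of all edges of $G^*$, all triangles of $G^*$, and the planar parts of the bags that own a node.

Neighboring bags meet in cliques, so each chordless cycle of $G^*$ lies in one bag together with $0$. The highest such bag owns a node. If the cycle contains $0$ or an apex of that bag, it is a triangle. Otherwise it lies in the planar part. By (F1) and Lemma 4.1, $H$ is a cycle covering.

A clique in a torso has at most $k+4$ nodes, so a bag shares at most $k+4$ nodes with its parent. The planar parts used therefore have $O((k+1)n)$ edges in total.

To count the edges and triangles of $G^*$, process the bags from the leaves upward and eliminate the nodes they own. Within a bag, eliminate the non-apices first, always choosing one with at most five neighbors among the remaining owned non-apices. Each node has at most $5+k+(k+4)+1$ neighbors when it is eliminated. Hence $G^*$ has $O((k+1)n)$ edges and $O((k+1)^2n)$ triangles. $\square$

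## 5 Graph Classes with Linear-size Cycle Coverings

In this section we show that Lemma 4.2 accounts for every minor-closed class with linear-size cycle coverings. A covering need not contain a copy of each cycle of $G$, because it may use added chords. The first lemma identifies what it must contain.

**Lemma 5.1.** *Let $H$ be a cycle covering of $G$. Partition the nodes of a cycle of $G_1$ into consecutive nonempty arcs $R_1,\dots,R_L$, with $L\ge3$. Then there are indices $i_1<\dots<i_r$, with $r\ge3$, and connected subgraphs $Q_1,\dots,Q_r$ of $H$ such that $\pi(Q_m)\subseteq R_{i_m}$ and an edge joins $Q_m$ to $Q_{m+1}$ for each $m$ modulo $r$.*

*Proof.* Put $x_{uv}=|i-j|/L$ for $u\in R_i$ and $v\in R_j$, and put $x_{uv}=1/2$ for all other pairs of distinct labels. These are the disagreement probabilities of a random state: give $R_i$ the state $[i\le T]$ for a uniform $T\in\{1,\dots,L\}$, and give the other labels independent fair bits. Thus $x^\pi\in\mathrm{MET}(H)$.

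The given cycle satisfies (1) with equality when $F$ consists of its edge from $R_L$ to $R_1$. Decrease $x$ by a small $\epsilon>0$ on all pairs between $R_1$ and $R_2$. That inequality is now violated, so by Lemma 4.1 some cycle $Z$ of $H$ violates (1), for some odd set $F$. If $\epsilon$ is small enough, the left side for $Z$ equalled $1$ before the change. Moreover, $Z\setminus F$ contains an edge between labels in $R_1$ and $R_2$. A label outside the arcs would contribute two further terms equal to $1/2$, so all labels of $Z$ lie in the arcs.

Traverse $Z$. To an edge from a label in $R_i$ to a label in $R_j$, assign the step $j-i$ if the edge is outside $F$. If it is in $F$, assign a step $j-i\pm L$ of absolute value $L-|j-i|$. The absolute values of the steps sum to $L$, while the steps sum to an odd multiple of $L$. All nonzero steps therefore have the same sign, and the arc index goes around exactly once.

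One step has size $1$, so there are at least two nonzero steps. If there were exactly two, both would be between $R_1$ and $R_2$, with exactly one in $F$. Their perturbations would cancel, and $Z$ would not violate (1). So there are at least three, and deleting them from $Z$ leaves the required subgraphs. $\square$

Lemma 5.1 shows that the dependence on $k$ in Lemma 4.2 is optimal. Contract all edges of $H$ whose ends have equal labels. Each triangle of $G_1$ then has a copy in the resulting planar graph. A simple planar graph is $5$-degenerate, so it has at most twice as many triangles as edges. If $G$ is a $k$-clique joined to $n-k$ independent nodes, every cycle covering therefore has size at least $\frac12\binom{k+1}{2}(n-k)$.

We now prepare lower bounds for three families of grids. Fix a positive integer $C$ and put $M=32C$. In each family, $G$ has $K^2$ nodes arranged in rows and columns. We suppose that it has a cycle covering $H$ of size at most $CK^2$, and obtain a contradiction for large $K$.

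A *wire* is a row, a column or a union of columns. A *bundle* is a family of at least $\delta K$ disjoint wires. A *route* is a cyclic sequence of $L\ge4$ different bundles, together with a directed cycle of $G$ for each choice $w_1,\dots,w_L$ of one wire per bundle. This cycle is a concatenation of nontrivial paths $R_1,\dots,R_L$, its *segments*, with two properties.

- The segment $R_i$ lies in $w_i$ and depends only on $w_{i-1},w_i,w_{i+1}$.
- Segments in non-consecutive positions are disjoint, even when they come from different choices of wires.

The constant $\delta$ and the numbers of bundles and routes may depend on $C$, but not on $K$.

All routes will begin with the same bundle $A$ of consecutive rows and the same bundle $B$ of consecutive columns. They enter the block where $A$ meets $B$ along a row, all from the same side. They then turn the same way and leave the block along a column. We call this the *central corner*.

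A *junction* from a wire $w$ to a wire $w'$ is an oriented edge $pq$ of $H$ with $\pi(p)\in w$ and $\pi(q)\in w'$. In each family we will arrange that

$(*)$ the average number of junctions from a wire of $A$ to a wire of $B$ is at most $M/4$.

**Lemma 5.2.** *Assume $(*)$. For large $K$, one can keep seven wires in each bundle so that the following hold.*

1. *Each route has junctions $e_i(w_i,w_{i+1})$, depending only on the route, the position and the two kept wires shown. For every choice of kept wires, the head of $e_{i-1}$ is joined to the tail of $e_i$ by a walk whose labels lie in $R_i$.*
2. *The routes can be given $M$ colors so that routes of the same color have the same function $e_1$.*

*Proof.* Let there be $s$ bundles, and number the junctions of each ordered pair of wires. For two given bundles, an oriented edge is a junction for at most one pair of their wires. The average number of junctions per pair is therefore at most $2C/\delta^2$.

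Choose one wire from each bundle uniformly and independently. By Markov's inequality, with probability at least $1/2$ the pair chosen from $A,B$ has at most $M$ junctions, and every pair chosen from two different bundles has at most $8Cs^2/\delta^2$.

For each such choice, apply Lemma 5.1 to the cycle of every route, using as arcs the segments without their last nodes. Record the indices $i_1,\dots,i_r$ and the numbers of the junctions joining successive $Q_m$. The number of possible records is independent of $K$, so one record occurs for a fraction of all choices that is bounded away from zero. By Erdős (1964), a subset of fixed positive density in a product of $s$ sufficiently large sets contains a product of seven-element sets. Keep these wires.

It remains to show that the record skips no position of any route. Otherwise, as $r\ge3$, some $i=i_m$ and $j=i_{m+1}$ are non-consecutive positions. Vary the wires $a,b$ in these positions, fix all others, and put
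$$U_a=\bigcup_b Q_m(a,b),\qquad U'_b=\bigcup_a Q_{m+1}(a,b).$$
Every $Q_m(a,b)$ contains the head of the preceding junction. That junction does not depend on $b$, because $r\ge3$. So $U_a$ is connected, and likewise $U'_b$. These subgraphs are pairwise disjoint because their label sets are, and each $U_a$ is adjacent to each $U'_b$. This gives a $K_{3,3}$ minor in the planar graph $H$, a contradiction.

Part 1 follows. For part 2, color each route by the recorded number of its junction from $A$ to $B$. $\square$

A *lift* of a route's cycle is any closed walk formed from the junctions $e_i$ and connecting walks as in part 1. Fix a plane drawing of $H$. If neither of two walks contains an end of the other, their number of crossings after a small generic perturbation has a well-defined parity. Two closed walks cross an even number of times.

In a bundle of consecutive rows or columns, number the kept wires $1,\dots,7$ from right to left relative to the direction of travel. Two paths that turn the same corner on different wires are disjoint there if they keep their order. If they exchange order, they meet in exactly one node.

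**Lemma 5.3.** *Let $\alpha,\beta$ be routes of the same color. There are wires $a<a'$ of $A$ and $b<b'$ of $B$, all numbered in $\{4,5,6\}$, with the following property. Take a cycle of either route using $a,b'$ and a cycle of the other using $a',b$. Let $y$ be their common node at the central corner. Then the cycles have lifts containing subwalks $P,P'$ that cross an odd number of times, and the lifts visit the label $y$ only in the interiors of $P$ and $P'$.*

*Proof.* Write $e_1(a,b)=p(a,b)q(a,b)$. Let $b_0\in\{1,7\}$ be the kept column met first along the rows of $A$. Let $a_0\in\{1,7\}$ be the kept row met last along the columns of $B$. Put $p_a=p(a,b_0)$ and $q_b=q(a_0,b)$.

Fix $a,b\in\{4,5,6\}$. As the route and the preceding wire vary, the segments $R_1$ ending at the corner $(a,b)$ are nested. Choose a route and preceding wire giving the shortest one. Lemma 5.2, applied with $b_0$ and with $b$, joins both $p_a$ and $p(a,b)$ to the head of the same preceding junction. Hence there is a walk from $p_a$ to $p(a,b)$ whose labels lie in all of these nested segments. In the same way there is a walk from $q(a,b)$ to $q_b$. Joining the two by $e_1(a,b)$ gives a walk $P(a,b)$ from $p_a$ to $q_b$.

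These nine walks form a drawing of $K_{3,3}$. The labels of their ends lie outside the block spanned by wires $4,5,6$, so independent walks avoid each other's ends. By the Hanani–Tutte theorem (Tutte, 1970), every drawing of $K_{3,3}$ has two independent edges that cross an odd number of times. Walks whose wires keep their order have disjoint labels. The odd pair is therefore $P=P(a,b')$ and $P'=P(a',b)$ with $a<a'$ and $b<b'$.

Finally, consider any cycle of either route with central wires in $\{4,5,6\}$, say $a,b$. In its lift we may walk from the preceding junction to $p_a$, using labels of $R_1$ only up to column $b_0$. We may then follow $P(a,b)$, and continue from $q_b$ using labels of $R_2$ only from row $a_0$ onward. Neither of these two connecting walks contains the label $y$, and no other segment contains $y$. $\square$

The *shallow vortex grid* of order $k$ (Thilikos and Wiederrecht, 2022) is a cylindrical grid with $k$ rings of length $4k$. On its first ring it has the extra edges $\{4i+1,4i+3\}$ and $\{4i+2,4i+4\}$ for $0\le i<k$.

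**Lemma 5.4.** *For every $C$, some projective-planar graph has no cycle covering of size at most $Cn$. The same holds for some subgraph of a shallow vortex grid.*

*Proof.* Both examples are $K\times K$ planar grids with extra edges between nodes of the bottom row. Let $A$ be the upper half of the rows, $A'$ the lower half without the bottom row, and $B$ the western half of the columns. The average in $(*)$ is at most $2CK^2/(K/2)^2=M/4$.

The eastern columns will be grouped into the wires of a fourth bundle $W$. A route specifies in each wire of $W$ a *bridge*, which is a path on bottom nodes from a column $c$ to a column $d>c$. Its bundles are $A,B,A',W$. Its cycle runs west in $A$, south in $B$, and east in $A'$ to column $c$. The last segment descends column $c$, follows the bridge and ascends column $d$.

Suppose two routes of the same color have disjoint bridges in a kept wire of $W$, with ends $c<c'<d<d'$. Of the wires supplied by Lemma 5.3, give the first route the southern row and the western column, and give the second route the other two. In $A'$, give the first route a row south of that of the second.

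The first cycle then turns down at column $c$ before reaching $c'$, and the second turns down at $c'$ before reaching $d$. The second cycle's top row passes above the whole first cycle. Their only common node is $y$, where the first cycle's top row meets the second cycle's western column. By Lemma 5.3, two closed lifts cross an odd number of times, which is impossible. It remains to find two such routes in each example. We take $K$ divisible by $8t$, with $t$ as follows.

*Projective plane.* Join the bottom nodes $K/2+j$ and $3K/4+j$ for $1\le j\le K/4$. These edges can all be drawn through one crosscap. Let $t=M+1$. Each wire of $W$ consists of the $2t$ columns incident with $t$ consecutive new edges. There are $t$ routes, the $j$th using the $j$th of these edges as its bridge. Two routes have the same color, and their bridges are disjoint and interlaced.

*Shallow vortex.* Add the edges $\{4i+1,4i+3\}$ and $\{4i+2,4i+4\}$ along the bottom row. Let $t=2^M+1$. Each wire of $W$ consists of $4t$ consecutive columns, which we number from $1$. For $0\le i<j<t$, the route $(i,j)$ has the bridge
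$$4i+2,\ \ 4i+4,\ \ 4i+5,\ \dots,\ \ 4j+1,\ \ 4j+3 .$$
We use the classical coloring argument for shift graphs. Associate with each $i$ the set of colors of the routes $(i,j)$ with $j>i$. Two indices $i<j$ have the same set, so $(i,j)$ has the same color as some $(j,l)$. The bridges of these routes are disjoint, and their ends satisfy $4i+2<4j+2<4j+3<4l+3$. $\square$

On the torus our routes will cross many times, so parity alone gives no contradiction. We use the fact that all the crossings have the same direction.

**Lemma 5.5.** *For every $C$, some toroidal grid has no cycle covering of size at most $Cn$.*

*Proof.* **The routes.** On $\mathbb R^2/\mathbb Z^2$, take the closed lines through the origin with slopes $1,\dots,M+1$, directed by increasing first coordinate. Whenever two meet, the steeper crosses the other from right to left. In a small disc around each intersection point, merge the incoming lines one at a time into a common edge, and then separate them one at a time. This produces an embedded graph of maximum degree three.

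Redraw this graph with horizontal and vertical segments, with at least twenty bends on every edge. Shift the maximal segments slightly so that they lie on distinct rational lines. The drawing now lies in an $s\times s$ toroidal grid, for some $s$ depending only on $C$.

Let $G$ be the $K\times K$ toroidal grid, with $s$ dividing $K$. Each coarse row or column corresponds to a bundle of $K/s$ wires, and each of the $M+1$ curves becomes a route. As the central corner, choose a horizontal-to-vertical bend in the middle of the common edge at the origin. Averaged over all rows and columns, the number of junctions from a row to a column is at most $2C$. So $(*)$ holds for some translate of the drawing.

Take two routes $\alpha,\beta$ of the same color, with $\alpha$ the steeper. In the coarse grid they meet in disjoint paths, which we call *stretches*. The route $\alpha$ enters each stretch from the right of $\beta$ and leaves to its left. Any three consecutive segments of $\beta$ meet at most one stretch.

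**Three cycles.** Let $a<a'$ and $b<b'$ be as in Lemma 5.3. Let $S_R$ be the cycle of $\beta$ using wire $2$ everywhere. Let $S_L$ be the cycle of $\beta$ using $a',b$ at the central corner and wire $5$ elsewhere. These two cycles are disjoint.

Let $S$ be a cycle of $\alpha$ whose wires along each stretch are
$$1,1,1,\ \ 3,\dots,3,\ \ 7,\dots,7,$$
with each value used at least three times. In the stretch containing the central corner, the wires $a,b'$ are used at that corner, between the last $3$ and the first $7$. Outside the stretches, use any kept wires. Choose lifts $\gamma,\gamma_L$ of $S,S_L$ by Lemma 5.3, and any lift $\gamma_R$ of $S_R$.

In each stretch, mark nodes $v_0,v_1,v_2$ of $\gamma$ on the walks lifting the second segment with wire $1$, $3$ and $7$, respectively. Call the part of $\gamma$ from $v_0$ to $v_2$ *active*. The order of the wires gives three facts.

- From $v_0$ to $v_1$, the walk $\gamma$ avoids $\gamma_L$.
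- From $v_1$ to $v_2$, it avoids $\gamma_R$.
- From $v_2$ to the next $v_0$, ends included, it avoids every lift of a cycle of $\beta$ whose wires lie in $\{2,\dots,6\}$.

The last fact holds because $\alpha$ enters from the right onto wire $1$ and leaves to the left from wire $7$.

**Winding numbers.** Let $I_R(v)$ and $I_L(v)$ be the winding numbers modulo $2$ of $\gamma_R$ and $\gamma_L$ around $v$. We claim that, in every stretch,
$$I_L(v_0)+I_L(v_2)=I_R(v_0)+I_R(v_2). \tag{2}$$
Transform $\gamma_R$ into $\gamma_L$ by changing one wire, or one connecting walk, at a time. By Lemma 5.2, each change can be made by adding, modulo $2$, a closed walk $\eta$ whose labels lie in three consecutive segments of the old and new cycles. Such an $\eta$ meets $\gamma$ in at most one active part and nowhere else. One of the two parts of $\gamma$ between $v_0$ and $v_2$ therefore avoids $\eta$. So $\eta$ has equal winding numbers at $v_0$ and $v_2$, which proves (2).

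Since $\gamma_R$ and $\gamma_L$ are disjoint, $I_L$ has a constant value $\kappa$ on $\gamma_R$. Suppose $I_L(v_0)\ne I_L(v_2)$ in some stretch. By (2), the active part meets $\gamma_R$. It does so before $v_1$, and hence before meeting $\gamma_L$. Thus $I_L(v_0)=\kappa$.

It follows that an active part can change $I_L$ only from $\kappa$ to $\kappa+1$. The other parts of $\gamma$ do not change it. As $\gamma$ is closed, no active part changes $I_L$. But by Lemma 5.3, the active part at the central corner crosses $\gamma_L$ an odd number of times, a contradiction. $\square$

We need one structural result, due to Thilikos and Wiederrecht (2022, 2023) and recorded as Proposition 3.12 of Paul et al. (2023). *A minor-closed class that omits some toroidal graph, some projective-planar graph and some shallow vortex grid has bounded apex-width.* With it we obtain our main result.

**Theorem 5.6.** *For a minor-closed class of graphs, the following are equivalent.*

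1. *There is a constant $C$ such that every $n$-node graph in the class has a planar covering $H$ of size at most $Cn$ with $E_H=E_{CYCLE}$ for all $\theta$.*
2. *The class omits a toroidal graph, a projective-planar graph and a shallow vortex grid.*
3. *The class has bounded apex-width.*

*Proof.* Lemmas 5.4 and 5.5 show that 1 implies 2. The structural result shows that 2 implies 3, and Lemma 4.2 shows that 3 implies 1. $\square$

**Corollary 5.7.** *The $K_r$-minor-free graphs have linear-size cycle coverings if and only if $r\le6$. The graphs embeddable in a given closed surface have them if and only if the surface is the sphere.*

*Proof.* The graph $K_6$ embeds in both the torus and the projective plane. It is also a minor of a shallow vortex grid, since $K_7$ is (Thilikos and Wiederrecht, 2022). On the other hand, every projective-planar graph is $K_7$-minor-free. Finally, a closed surface other than the sphere admits all toroidal graphs or all projective-planar graphs. $\square$

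## 6 Cycle Covering Bounds and the Ground State

We now compare the bound with $E_{MAP}$. A *literal* $u=(i,s)$ is the statement $X_i=s$, and $\bar u$ is its negation. A point $x\in\mathrm{MET}(G_1)$ determines nonnegative pseudo-marginals $\mu(u)$, and $\mu(u,v)$ for literals on adjacent nodes. These are affine functions of $x$. Put
$$\ell(u,v)=\mu(u,\bar v)+\mu(\bar u,v).$$
For $u=(i,s)$ and $v=(j,t)$, this equals $x_{ij}$ if $s=t$ and $1-x_{ij}$ otherwise. Writing $\Delta=\mu(u)-\mu(v)$, we have
$$|\Delta|\le\ell(u,v),\qquad \ell(u,v)+\Delta=2\mu(u,\bar v). \tag{3}$$

A *$c$-rounding* of $x$ is a random state such that $\Pr(u)\le c\,\mu(u)$ and $\Pr(u,v)\le c\,\mu(u,v)$ for all these literals and pairs.

**Lemma 6.1.** *If every point of $\mathrm{MET}(G_1)$ has a $c$-rounding, then*
$$E_{MAP}-E_{TRW}\le c\,(E_{CYCLE}-E_{TRW}).$$

*Proof.* The constraints defining $E_{TRW}$ say exactly that all pseudo-marginals are nonnegative. By linear programming duality, the affine function $\theta\cdot x-E_{TRW}$ is a nonnegative combination of pseudo-marginals. At an integral point, the pseudo-marginals are indicators of the corresponding events. Round a point attaining $E_{CYCLE}$ and take expectations. $\square$

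For planar graphs we use a recent theorem of Naserasr (2026), which builds on work of Jafari on circular flows. *For every $p\ge1$, a planar graph whose odd cycles all have length at least $4p+3$ has a homomorphism to the cycle of length $2p+1$.*

**Lemma 6.2.** *If $G$ is planar, every $x\in\mathrm{MET}(G_1)$ has a $2$-rounding.*

*Proof.* Let $N=4p+3$. Replace each edge $ij$ of $G$ by two paths. One has even length in $(Nx_{ij},\,Nx_{ij}+2]$, and the other has odd length in $(N(1-x_{ij}),\,N(1-x_{ij})+2]$. The new graph is planar.

An odd cycle in this graph either consists of the two paths of one edge, or follows a cycle of $G$ using an odd number of odd paths. In both cases its length is at least $N$, in the second case by (1). So there is a map $f$ to $\mathbb Z_{2p+1}$ under which adjacent nodes differ by $\pm1$.

Send the literal $(i,s)$ to the element of $\mathbb Z_{4p+2}$ congruent to $f(i)$ modulo $2p+1$ and to $s$ modulo $2$. Opposite literals go to opposite points. Following the path of the appropriate parity shows that literals $u,v$ on adjacent nodes go to points at distance at most $N\ell(u,v)+2$.

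Rescale the circle to length $1$ and let $p\to\infty$ along a convergent subsequence. We obtain points $\phi(u)\in\mathbb R/\mathbb Z$ with
$$\phi(\bar u)=\phi(u)+\tfrac12,\qquad \|\phi(u)-\phi(v)\|\le\ell(u,v),$$
where $\|\cdot\|$ denotes distance on the circle.

Put $\rho(u)=\mu(u)-\frac14$. Choose $U$ uniformly on the circle, and make $u$ true when $\|U-\phi(u)\|<\rho(u)$. For $u$ and $\bar u$, both the distances and the radii sum to $1/2$. So almost surely exactly one of them is true. Clearly $\Pr(u)\le2\mu(u)$.

For literals on adjacent nodes, choose coordinates in which $\phi(u)=0$, $\phi(v)=z\in[0,\ell(u,v)]$ and $U\in[-\frac12,\frac12)$. If $u$ is true and $v$ is false, then $|U|<\rho(u)$ and $|U-z|\ge\rho(v)$. Hence
$$U\in[-\rho(u),\,z-\rho(v)]\ \cup\ [z+\rho(v),\,\rho(u)].$$
By (3),
$$\Pr(u,\bar v)\le(\Delta+z)^++(\Delta-z)^+\le\Delta+\ell(u,v)=2\mu(u,\bar v).\qquad\square$$

The same argument on a circle of length $2/3$ gives a $3$-rounding from the earlier odd-girth bound $6p+1$ of Lovász et al. (2013).

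For other graphs we use Theorem 5 of Conroy and Filtser (2025). *For a $K_r$-minor-free graph with edge lengths and any $\tau>0$, there is a family of node sets, called clusters, of diameter at most $9\tau$ in the shortest-path metric, such that every ball of radius $\tau$ lies in a cluster and every node lies in at most $q=O(r^4)$ clusters.* The random shifts in the next proof follow their work and that of Miller et al. (2013).

**Lemma 6.3.** *If $G$ is $K_r$-minor-free, every $x\in\mathrm{MET}(G_1)$ has an $O(\log r)$-rounding.*

*Proof.* Let $d$ be the shortest-path distance between literals for the lengths $\ell$. Negation preserves $d$. A walk from $u$ to $\bar u$ projects to a closed walk in $G$ with an odd number of steps that change the state. That closed walk contains either a cycle with an odd number of such steps, or an edge traversed with both lengths $x_{ij}$ and $1-x_{ij}$. Hence $d(u,\bar u)\ge1$.

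Give $G$ the lengths $\min(x_{ij},1-x_{ij})$ and take clusters with $\tau=1/36$. Edges of length zero may be contracted for this purpose. For each cluster, fix a literal of one of its nodes. Every node of the cluster has exactly one literal within distance $1/4$ of it. These literals form one set and their negations form another, at distance at least $1/2$ from the first. We obtain a family of sets $D$ of literals with three properties:

- No set contains two opposite literals.
- Each literal lies in at most $q$ sets.
- Each ball of radius $\tau$ lies in one of the sets.

Let $\lambda=\ln(q+1)/\tau$. Draw independent $\xi_D\in[0,\tau]$ with density proportional to $e^{-\lambda t}$, and put
$$g(u)=\max_D\Big(\xi_D+\min\{\tau,\,d(u,D^c)\}\Big),\qquad h(u)=\tfrac12\big(g(u)-g(\bar u)\big).$$
Then $h(\bar u)=-h(u)$, $|h|\le\frac12$, and $|h(u)-h(v)|\le\ell(u,v)$. Some set containing $u$ contributes at least $\tau$ to the maximum, and sets not containing $u$ contribute at most $\tau$. So the maximum can be restricted to sets containing $u$. In particular, $g(u)$ and $g(\bar u)$ are independent.

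The density of $\xi_D$ at $t$ is at most $\lambda\Pr(\xi_D>t)+\lambda/q$. Summing over the at most $q$ terms, the density of $g(u)$ at $t$ is at most
$$\lambda\Pr(\text{exactly one term exceeds }t)+\lambda\le2\lambda .$$
Thus $h(u)$ has density at most $4\lambda$.

Make $u$ true when $h(u)<\mu(u)-\frac12$. Almost surely this defines a state, and $\Pr(u)\le4\lambda\mu(u)$. If $u$ is true and $v$ is false, then
$$\mu(v)-\tfrac12-\ell(u,v)\le h(u)<\mu(u)-\tfrac12 .$$
By (3), this interval has length $2\mu(u,\bar v)$. We have obtained an $8\lambda$-rounding. $\square$

**Theorem 6.4.** *Let $H$ be a cycle covering of $G$, and let $\theta$ be arbitrary.*

1. *If $G$ is planar, then $E_H-E_{TRW}\ge\frac12(E_{MAP}-E_{TRW})$. This applies in particular to the PCC graph. No constant above $2/3$ is possible.*
2. *If $G$ is $K_r$-minor-free, then $E_H-E_{TRW}\ge\Omega(1/\log r)\,(E_{MAP}-E_{TRW})$. The order $1/\log r$ is optimal.*

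*Proof.* The inequalities follow from Lemmas 6.1–6.3.

For the limit in part 1, take $G=K_4$ with energy $\sum_iX_i+\sum_{i<j}(1-X_i)(1-X_j)$. Its minimum is $3$. Each edge satisfies
$$\mu(X_i=1)+\mu(X_j=1)+\mu(X_i=X_j=0)\ge1,$$
so two disjoint edges give $E_{TRW}\ge2$. The point $x_{0i}=\frac12$, $x_{ij}=1$ attains this value. The point $x\equiv\frac23$ lies in $\mathrm{MET}(K_5)$ and has energy $8/3$. So at most $2/3$ of the gap is closed.

For part 2 we use the standard high-girth example. Take a cubic graph with $n<r$ nodes, $m=3n/2$ edges and girth $g=\Omega(\log r)$. Ask each edge either to agree or to disagree, and let the energy count the violated requests. Since
$$2^n\sum_{j\le m/20}\binom mj\le2^{2m/3+0.29m}<2^m,$$
some choice of requests has $E_{MAP}>m/20$. With all $x_{0i}=\frac12$, the tree-reweighted relaxation satisfies every request, so $E_{TRW}=0$. Violating each request by $1/g$ satisfies (1), so $E_{CYCLE}\le m/g$. At most a fraction $20/g$ of the gap is closed. $\square$

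## 7 Discussion

The identity between the planar covering bound and the cycle bound extends, at linear size, to exactly the minor-closed classes of bounded apex-width. On each of these classes the bound closes a fixed fraction of the gap left by tree reweighting, whatever the potentials.

Two quantitative questions remain open. Our lower bounds show that coverings on the torus, on the projective plane and with a shallow vortex must have superlinear size, but they do not determine its growth rate. They also apply to coverings as defined in Section 4, and not to arbitrary linear programming formulations. For planar MRFs, the worst-case fraction of the gap that is closed lies between $1/2$ and $2/3$, and we have not determined its exact value.
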